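# The Price of a Fixed Delay for Stationary Double Extrapolation in Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primal-dual algorithms in which each proximal step is centred at its own last iterate and uses a fixed, finite affine combination of past iterates of the other variable. These iterates arrive with a fixed, known round-trip delay $D$. We determine, up to absolute constants, the largest normalized step size for which some such rule converges on all solvable finite-dimensional problems whose two operators have prescribed angle bounds. As a consequence, the threshold has order $D^{-1}$ for convex-concave saddle point problems, $D^{-3/2}$ when one operator is only monotone, and $D^{-2}$ when both are. For unconstrained bilinear problems, monotone inclusions with linear equality constraints, and two general monotone operators, we find the exact threshold for every $D$. All the convergence results allow summable errors. For saddle point problems, an explicit two-term rule comes within a factor of three of the threshold and has an $O(D/N)$ ergodic rate.

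## 1. Introduction

Many models in image restoration and in game theory have the form

$$\min_x\max_y\ L(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y). \tag{1}$$

Here $A$ is a real matrix, and $\theta_1,\theta_2$ are closed proper convex functions on Euclidean spaces, into which any constraints are absorbed. The optimality conditions of (1) are the case $F=\partial\theta_1$, $G=\partial\theta_2$ of

$$0\in F(x)-A^Ty,\qquad 0\in G(y)+Ax, \tag{2}$$

where $F$ and $G$ are maximal monotone. Problem (2) also covers variational inequalities with linear constraints. We always assume that it has a solution.

Chambolle and Pock [2] solve (1) by extrapolating one variable. Wang and He [3] extrapolate both, Rasch and Chambolle [4] allow inexact proximal steps, and Fang and Chen [1] combine the two ideas. In the method of [1], neither subproblem needs the current output of the other, so extrapolation stands in for information that has not yet arrived. This suggests a general question: how much missing information can extrapolation replace, and at what cost in step size?

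Step-size conditions, several of them sharp, are known for individual rules [5, 6, 7, 8]. For delayed feedback, Hsieh et al. [9] use an extrapolation weight of about twice the delay. Fujimoto, Abe and Ariu prove convergence of related optimistic methods with steps of order $D^{-2}$ in constrained zero-sum games [10], and of order $1/(D\log D)$ in unconstrained bilinear games [11]. Their experiments in the latter setting indicate order $1/D$. These results do not say what the best extrapolation rule can achieve.

We answer the question for all stationary rules with finite memory. Let $1/r$ and $1/s$ be the two step sizes. Let $\Lambda_D$ be the supremum of $\|A\|/\sqrt{rs}$ for which some rule with round-trip delay $D$ converges on a whole class of problems. Our main result (Theorem 3.1) is

$$\frac{\Phi}{11}\le\Lambda_D\le72\,\Phi,\qquad \Phi=\frac1{D^2}\sqrt{\Big(1+\frac D{\kappa_1}\Big)\Big(1+\frac D{\kappa_2}\Big)}. \tag{3}$$

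The numbers $\kappa_1,\kappa_2\in[2,\infty]$ are angle bounds for $F$ and $G$. Subdifferentials admit $\kappa=2$, and arbitrary monotone operators correspond to $\kappa=\infty$. Thus the exponent of the delay depends on how much the two operators can rotate, and no amount of memory changes it. Theorem 3.2 gives the exact threshold for three basic classes. Theorem 3.3 gives an explicit rule for (1) and its convergence rate.

The upper bounds concern Algorithm 1 below and are not oracle bounds. For example, a method that idles until fresh data arrive is not stationary; see [12] for that approach.

Several of our tools are classical. Multipliers and their causal factorization come from absolute stability theory [14]. They were applied to multistep methods in [15] and to optimization in [16]. Our separation argument is related to the lifting in [17], and the conformal map in Theorem 3.2 follows the gain margin method of [18].

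**Algorithm 1** Inexact double primal-dual algorithm with delay

Step 1: Fix integer delays $a,b\ge0$ with $D=a+b\ge1$. Choose $r,s>0$ and a *rule*, that is, real polynomials
$$P(w)=\sum_{j\ge a}P_jw^j,\qquad Q(w)=\sum_{j\ge b}Q_jw^j,\qquad P(1)=Q(1)=1.$$

Step 2: Choose the *history*, that is, the finitely many points $z^k=(x^k,y^k)$, $k\le0$, that the iteration uses.

Step 3: For $k\ge1$, compute

$$x^k\approx(I+F/r)^{-1}\big(x^{k-1}+A^T\tilde y^k/r\big),\qquad \tilde y^k=\sum_jQ_jy^{k-j}, \tag{4}$$

$$y^k\approx(I+G/s)^{-1}\big(y^{k-1}-A\tilde x^k/s\big),\qquad \tilde x^k=\sum_jP_jx^{k-j}, \tag{5}$$

each within distance $\delta_k$ of the exact value.

Since $D\ge1$, the two updates can be performed in at least one order. The method of [2] has $D=1$, and that of [1] has $a=b=1$. All our statements hold for every split $D=a+b$.

## 2. Preliminaries

The letter $w$ denotes both a complex variable and the shift $(wz)^k=z^{k-1}$, and $\Delta=1-w$. We write $\int$ for the mean over the unit circle, $\|\cdot\|_q$ for the corresponding norms, and $\hat g(n)$ for Fourier coefficients. On the circle $\Delta+\bar\Delta=|\Delta|^2$, so for real $m,n$,

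$$(1+m\bar\Delta)(1+n\Delta)=1+(n-m)\Delta+m(1+n)|\Delta|^2=1+(m-n)\bar\Delta+n(1+m)|\Delta|^2. \tag{6}$$

For integers $n\ge0$, induction gives

$$w^n(1+n\Delta)=1-\Delta^2\sum_{j=1}^njw^{j-1}. \tag{7}$$

Let $\Pi_D$ be the set of real polynomials $p$ of degree at most $D$ with $p(1)=0$ and $p'(1)=1$.

The following notion is the angle-boundedness used by Brézis and Browder [13].

**Definition 2.1** For $2\le\kappa<\infty$, $\mathcal A(\kappa)$ is the class of maximal monotone operators such that

$$\langle u-u'',x''-x'\rangle\le\frac{\kappa^2}4\langle u-u',x-x'\rangle \tag{8}$$

for all $(x,u),(x',u'),(x'',u'')$ in the graph. The class of all maximal monotone operators is $\mathcal M=\mathcal A(\infty)$. The class of subdifferentials of closed proper convex functions is $\mathcal S$, and that of constant operators is $\mathcal C$.

For $\kappa=2$, (8) is 3-cyclic monotonicity, so $\mathcal C\subset\mathcal S\subset\mathcal A(2)$. An operator that is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz belongs to $\mathcal A(\kappa)$. Indeed, the left side of (8) is then at most
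$$\kappa\mu\|x-x'\|\|x''-x'\|-\mu\|x''-x'\|^2\le\kappa^2\mu\|x-x'\|^2/4.$$
If $G$ is constant, the second inclusion in (2) is a linear equality constraint.

**Definition 2.2** For classes $\mathcal F,\mathcal G$, the threshold $\Lambda_D(\mathcal F,\mathcal G)$ is the supremum of the numbers $\ell$ for which some rule has the following property. Whenever $F\in\mathcal F$, $G\in\mathcal G$, $\|A\|\le\ell\sqrt{rs}$ and (2) is solvable, Algorithm 1 with $\delta_k=0$ converges to a solution from every history.

All our classes are invariant under the change of variables $(x,y)\mapsto(\sqrt r\,x,\sqrt s\,y)$. We therefore take $r=s=1$ in the proofs.

**Definition 2.3** [4] The updates are type-2 approximations with precision $\varepsilon_k$ for (1) if
$$r(x^{k-1}-x^k)+A^T\tilde y^k\in\partial_{\varepsilon_k}\theta_1(x^k),\qquad s(y^{k-1}-y^k)-A\tilde x^k\in\partial_{\varepsilon_k}\theta_2(y^k).$$

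These approximations, and also the weaker type-1 approximations, satisfy (4)–(5) with $\delta_k=\sqrt{2\varepsilon_k/\min(r,s)}$; see [4, Section 2].

**Definition 2.4** A *unit* is a real rational function that equals $1$ at $w=1$ and has no zeros or poles in the closed unit disk. The *weight* of a function $S$ is $W=2\operatorname{Re}(\Delta S)/|\Delta|^2$, defined on the circle. A pair of units $(B,S)$ is *valid* for $F$ if

$$\sum_{k=1}^N\big\langle(B(x-x^*))^k,\,(BS(u-u^*))^k\big\rangle\ge0 \tag{9}$$

for every $N$ and every sequence $(x^k,u^k)$ in the graph of $F$ that has a constant value $(x^*,u^*)$ for $k\le0$.

**Lemma 2.1** The following pairs are valid.

(a) $(1,1)$, for $F\in\mathcal M$.

(b) $(1,S)$ with any unit $S$, for $F\in\mathcal C$.

(c) $(E,1/E)$ with $E=1+c\Delta$ and $c\ge0$, for $F\in\mathcal S$.

(d) For $F\in\mathcal A(\kappa)$ with $\kappa\le5D$, the pair
$$B=\frac{1+D\Delta}{1+c\Delta},\qquad S=\frac{1+(D-c)\Delta}{1+D\Delta},\qquad c=\frac D{2\kappa}.$$

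**Proof.** Translate the graph so that $(x^*,u^*)=(0,0)$. Parts (a) and (b) are immediate. In (c), $F=\partial f$ with $f\ge f(0)=0$. The $k$-th term of (9) is at least $c(f(x^k)-f(x^{k-1}))$, so the sum is nonnegative.

For (d), put $E=1+c\Delta$ and define $\sigma$ by $\sigma c(1+2c)=(D-c)(1+D)$. Since $c\le D/4$,
$$\frac{\kappa^2}4c(1+2c)=\frac{\kappa D+D^2}8\le\frac34D^2\le(D-c)(1+D).$$
Hence $\sigma\ge\kappa^2/4$.

Suppose first that $F$ is Lipschitz and defined everywhere. Redefine $x^k$ for $k>N$ so that $(Bx)^k=0$, and put $u^k=F(x^k)$. Both sequences decay exponentially, because $B$ is a unit. Apply (8) with $(x'',u'')=(0,0)$. For each $j\ge0$ this gives
$$\langle u^{k-j},x^k\rangle+\sigma\langle u^k-u^{k-j},x^k-x^{k-j}\rangle\ge0.$$
Sum over $k\in\mathbb Z$. Then average over $j$ with the Taylor coefficients of $1/E$, which are nonnegative and sum to one. We obtain $\langle x,Mu\rangle_{\ell^2}\ge0$, where, by (6),
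$$M=\frac1E+2\sigma\Big(1-\operatorname{Re}\frac1E\Big)=\frac{1+c\bar\Delta+\sigma c(1+2c)|\Delta|^2}{|E|^2}=|B|^2S.$$
Thus $\langle Bx,BSu\rangle_{\ell^2}\ge0$, which is (9).

For general $F$, use the Yosida approximation, whose graph consists of the points $(x+\epsilon u,u)$ with $u\in F(x)$. It is Lipschitz and defined everywhere. It satisfies (8), because $\langle u-u'',u''-u'\rangle\le\|u-u'\|^2/4$. Apply (9) to $(x^k+\epsilon u^k,u^k)$ and let $\epsilon\downarrow0$. ∎

In the next lemma, $H^2$ is the Hardy space of the disk and values at $1$ are radial limits.

**Lemma 2.2** Let $U,V,S\in H^2$ have real Taylor coefficients.

(a) Suppose that $U$ vanishes to order at least $D$ at $0$ and that $g=(U-\bar V)/|\Delta|^2$ is integrable. Then $U(1)$ and $V(1)$ exist, and
$$U(1)=V(1)=\hat g(n)-\hat g(n-1)\qquad(1\le n\le D).$$

(b) Suppose that the weight $W$ of $S$ is nonnegative and integrable. Then $S(1)=\int W$, and $S(t)\le2S(1)$ for $0\le t<1$.

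**Proof.** (a) Put $d_n=\hat g(n)-\hat g(n-1)$, which tends to zero as $|n|\to\infty$. The $n$-th Fourier coefficient of $U-\bar V$ is $d_n-d_{n+1}$. Hence $d_1=\dots=d_D$. Summing over $n\ge1$ and over $n\le0$ shows that the Taylor coefficients of $U$ and of $V$ each sum to $d_1$. Abel's theorem gives the claim.

(b) Let $s_n$ be the Taylor coefficients of $S$. Comparing coefficients in $2\operatorname{Re}(\Delta S)=|\Delta|^2W$ shows that $s_n-\hat W(n)+\hat W(n+1)$ is independent of $n\ge0$. It tends to zero, so it vanishes. Therefore $S(1)=\hat W(0)$ and
$$S(t)=\int W\,\frac{1-\bar w}{1-t\bar w}.$$
The fraction has modulus at most $2$. ∎

## 3. Convergence Analysis

The first two lemmas produce convergent rules. The next two restrict every convergent rule.

**Lemma 3.1** Let $(B_1,S_1)$ and $(B_2,S_2)$ be valid for $F$ and $G$. Suppose that the weights $W_i$ of $S_i$ are bounded below by a positive constant. For a rule $(P,Q)$, put $U=S_1B_1Q/B_2$ and $V=S_2B_2P/B_1$. Suppose that, for some $\rho<1$,

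$$\ell\,|U-\bar V|\le\rho\,|\Delta|^2\sqrt{W_1W_2}\quad\text{on the circle.} \tag{10}$$

If $\|A\|\le\ell\sqrt{rs}$ and $\sum\delta_k<\infty$, then Algorithm 1 converges to a solution of (2) from every history.

**Proof.** Let $\xi,\zeta$ be any sequences that vanish for all sufficiently negative $k$. Put $h=(h_1,h_2)=(B_1\xi,B_2\zeta)$ and
$$I_N=\sum_{k\le N}\big\langle h_1^k,(B_1S_1(\Delta\xi-A^TQ\zeta))^k\big\rangle+\sum_{k\le N}\big\langle h_2^k,(B_2S_2(\Delta\zeta+AP\xi))^k\big\rangle.$$
The second factors equal $\Delta S_1h_1-A^TUh_2$ and $\Delta S_2h_2+AVh_1$. These depend only on present and past values of $h$. So $I_N$ is unchanged if we replace $h^k$ by zero for $k>N$.

Let $H_1,H_2$ be the generating functions of the truncated sequences. Parseval's identity gives
$$I_N=\int\Big[\frac{|\Delta|^2}2\big(W_1\|H_1\|^2+W_2\|H_2\|^2\big)-\operatorname{Re}\big((U-\bar V)H_1^*A^TH_2\big)\Big].$$
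By (10), with $\gamma=\frac{1-\rho}2\min_i\inf W_i$,

$$I_N\ge\gamma\Big(\|h^N\|^2+\sum_{k\le N}\|h^k-h^{k-1}\|^2\Big). \tag{11}$$

This inequality also holds when $\rho=1$.

Now fix a solution $z^*=(x^*,y^*)$. Let $\check x^k,\check y^k$ be the exact values in (4)–(5). Then
$$u^k=x^{k-1}-\check x^k+A^T\tilde y^k\in F(\check x^k),\qquad v^k=y^{k-1}-\check y^k-A\tilde x^k\in G(\check y^k).$$
For $k\ge1$, put
$$\xi^k=\check x^k-x^*,\quad\zeta^k=\check y^k-y^*,\quad u_0^k=u^k-A^Ty^*,\quad v_0^k=v^k+Ax^*,$$
and set these four sequences to zero for $k\le0$. Since $P(1)=Q(1)=1$,
$$\Delta\xi-A^TQ\zeta=e_1-u_0,\qquad\Delta\zeta+AP\xi=e_2-v_0.$$
Here $e=(e_1,e_2)$ collects the computational errors and the deviations of the history from $z^*$. The rule has finite memory, so $\sum\|e^k\|\le C\beta$, where
$$\beta=\max_{\text{history}}\|z^k-z^*\|+\sum_k\delta_k.$$
Constants denoted by $C$ depend only on $\ell$, the rule and the units.

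By (9),
$$I_N\le C\beta\max_{k\le N}\|h^k\|.$$
Together with (11), this gives $\sup_k\|h^k\|\le C\beta$ and $\Delta h\in\ell^2$. Each $1/B_i$ has summable Taylor coefficients, so

$$\sup_{k\ge1}\|z^k-z^*\|\le C\beta,\qquad z^k-z^{k-1}\to0. \tag{12}$$

It follows that $u^k-A^Ty^k\to0$ and $v^k+Ax^k\to0$. The graphs of $F$ and $G$ are closed, so every cluster point is a solution.

Finally, take $z^*$ to be a cluster point, and restart the argument at a late index $n$ with $z^n$ close to $z^*$. The corresponding $\beta$ is arbitrarily small. Hence (12) proves convergence. ∎

**Lemma 3.2** Let $(B_i,S_i)$ be as in Lemma 3.1. Let $U,V$ be real rational functions without poles in the closed disk. Suppose that $U(1)=V(1)=1$, that $U$ vanishes to order at least $D$ at $0$, and that (10) holds with $\rho<1$. Then some rule satisfies the hypotheses of Lemma 3.1 with the same $\ell$. The rule does not otherwise depend on $F$, $G$ or $A$.

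**Proof.** Write
$$\frac{VB_1}{S_2B_2}=l_1+\Delta^2f_1,\qquad\frac{UB_2}{S_1B_1}=w^D(l_2+\Delta^2f_2),$$
where $l_i$ is affine with $l_i(1)=1$, and $f_i$ has no poles in the closed disk. Replace each $f_i$ by a Taylor polynomial $\tilde f_i$ of high degree. This changes $U-\bar V$ by an arbitrarily small multiple of $|\Delta|^2$, so (10) persists with some $\rho<1$.

Take $P=w^a(l_1+\Delta^2\tilde f_1)$ and $Q=w^b(l_2+\Delta^2\tilde f_2)$. Moving the factor $w^a$ from $U$ to $V$ does not change $|U-\bar V|$ on the circle. ∎

We identify $\mathbb C^J$ with $\mathbb R^{2J}$.

**Lemma 3.3** Let $F,G$ be monotone complex-linear maps on $\mathbb C^J$, and let $A=\ell I$ and $r=s=1$. Put
$$K(w)=\begin{pmatrix}\Delta I+F&-\ell QI\\ \ell PI&\Delta I+G\end{pmatrix}.$$
Suppose that $K(1)$ is invertible and that the exact algorithm converges from every constant history. Then $K(w)$ is invertible for $0<|w|\le1$.

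**Proof.** For the constant history $z^0$, the series $Z(w)=\sum_{k\ge1}(z^k-z^0)w^k$ satisfies
$$K(w)Z(w)=-\frac w{1-w}K(1)z^0\qquad(|w|<1).$$
Suppose that $\lambda^*K(w_0)=0$, where $\lambda\ne0$, $0<|w_0|\le1$ and $w_0\ne1$. Choose $z^0=K(1)^{-1}\lambda$.

As $t\uparrow1$, we have $\lambda^*K(tw_0)=O(1-t)$. Also $(1-t)Z(tw_0)\to0$, because $z^k$ converges. Hence $\lambda^*K(tw_0)Z(tw_0)\to0$. The displayed identity gives the nonzero limit $-w_0\|\lambda\|^2/(1-w_0)$, a contradiction. ∎

**Lemma 3.4** Suppose that a rule has the property in Definition 2.2 for $\mathcal A(\kappa_1)$, $\mathcal A(\kappa_2)$ and some $\ell>0$. Put $\eta_i=\arcsin(1/\kappa_i)\le\pi/6$. Then there are $S_1,S_2\in H^2$ with real coefficients, $S_i(1)=1$ and $|\arg S_i|\le\eta_i$, whose weights are nonnegative and integrable, and

$$\ell\le\int|p|\sqrt{W_1W_2}\qquad\text{for all }p\in\Pi_D. \tag{13}$$

**Proof.** Put $R=PQ$.

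*Step 1: a condition at each frequency.* Fix $w=e^{-i\omega}$ with $0<\omega<\pi$ and $R(w)\ne0$. For $\xi,\zeta\in\mathbb C$, set
$$u=-\Delta\xi+\ell Q\zeta,\qquad v=-\Delta\zeta-\ell P\xi.$$
Let $\mathcal K\subset\mathbb C^2$ be the convex cone of finite sums of points $(\bar\xi u,\bar\zeta v)$. Let $\Sigma_i=\{\alpha:\operatorname{Re}\alpha>|\alpha|/\kappa_i\}$. We claim that $\mathcal K$ does not meet $\Sigma_1\times\Sigma_2$.

Otherwise there are vectors $\xi,\zeta,u,v\in\mathbb C^J$, satisfying the same linear relations, with $\xi^*u\in\Sigma_1$ and $\zeta^*v\in\Sigma_2$. Define
$$F=\frac{uu^*}{u^*\xi},\qquad G=\frac{vv^*}{v^*\zeta}.$$
These maps are orthogonal projections multiplied by scalars in $\Sigma_1$ and $\Sigma_2$. On the range of its projection, each is strongly monotone and Lipschitz, with ratio at most $\kappa_i$. Hence $F\in\mathcal A(\kappa_1)$ and $G\in\mathcal A(\kappa_2)$.

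If $K(1)(x,y)=0$, then $\operatorname{Re}(x^*Fx+y^*Gy)=0$. This forces $Fx=Gy=0$ and then $x=y=0$, so $K(1)$ is invertible. But $K(w)(\xi,\zeta)=0$, contradicting Lemma 3.3. The claim follows.

By separation, there is $(M_1,M_2)\ne0$ such that $\operatorname{Re}(M_1\alpha_1+M_2\alpha_2)$ is nonpositive on $\mathcal K$ and nonnegative on $\Sigma_1\times\Sigma_2$. The first property says that
$$\operatorname{Re}(M_1\Delta)|\xi|^2+\operatorname{Re}(M_2\Delta)|\zeta|^2-\ell\operatorname{Re}\big((M_1Q-\overline{M_2P})\bar\xi\zeta\big)\ge0$$
for all $\xi,\zeta$. Hence $\operatorname{Re}(M_i\Delta)\ge0$ and
$$\ell^2|M_1Q-\overline{M_2P}|^2\le4\operatorname{Re}(M_1\Delta)\operatorname{Re}(M_2\Delta).$$
Since $R(w)\ne0$, neither $M_i$ vanishes. The second property then shows that $\varphi_i=\arg M_i$ satisfies $|\varphi_i|\le\eta_i$.

Put $\psi(\alpha)=2|\alpha|-2\operatorname{Re}\alpha$. Then $|\alpha_1-\bar\alpha_2|^2\ge\psi(\alpha_1\alpha_2)$, with equality if $|\alpha_1|=|\alpha_2|$. Also $\operatorname{Re}(e^{i\varphi}\Delta)=|\Delta|\sin(\omega/2-\varphi)$. Dividing by $|M_1M_2|$, we obtain

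$$|\varphi_i|\le\eta_i,\qquad\varphi_i\le\frac\omega2,\qquad\ell^2\psi\big(e^{i(\varphi_1+\varphi_2)}R\big)\le4|\Delta|^2\prod_{i=1}^2\sin\Big(\frac\omega2-\varphi_i\Big). \tag{14}$$

*Step 2: analytic functions with these phases.* The conditions (14) are closed. Taking the lexicographically smallest solution for each $\omega$ therefore gives measurable functions $\varphi_i(\omega)$. Extend them to odd functions.

As $\omega\downarrow0$, we have $R=1+O(\omega)$, so the last condition in (14) gives $\varphi_1+\varphi_2=O(\omega)$. Since each $\varphi_i\le\omega/2$, it follows that each $\varphi_i=O(\omega)$.

For $|z|<1$, define
$$S_j(z)=C_j\exp\Big(i\int\frac{w+z}{w-z}\,\varphi_j\Big),\qquad C_j>0,\quad j=1,2.$$
This function has real coefficients, satisfies $|\arg S_j|\le\eta_j$, and has boundary argument $\varphi_j$ almost everywhere. By dominated convergence, the exponent has a finite real radial limit at $1$. We choose $C_j$ so that $S_j(1)=1$.

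Since $|S_j|^2\le2\operatorname{Re}S_j^2$, we have $S_j\in H^2$. Its weight is even, and for $0<\omega<\pi$ it equals
$$W_j=2|S_j|\sin(\omega/2-\varphi_j)/|\Delta|.$$
Thus $0\le W_j\le C|S_j|$, and $W_j$ is integrable.

*Step 3: using the delay.* The function $S_1S_2R$ belongs to $H^1$. It is therefore the product of an inner function $\Theta$ and an outer function $\Omega\in H^1$ with $\Omega(0)>0$ [19, Chapter 2]. By symmetry, both factors have real coefficients.

Put $U=\Theta\sqrt\Omega$ and $V=\sqrt\Omega$. Then $U,V\in H^2$, $|U|=|V|$ almost everywhere on the circle, and $U$ vanishes to order at least $D$ at $0$. By (14),
$$\ell^2|U-\bar V|^2=\ell^2\psi(S_1S_2R)\le|\Delta|^4W_1W_2.$$
Hence $g=(U-\bar V)/|\Delta|^2$ satisfies $\ell|g|\le\sqrt{W_1W_2}$.

Since $U(1)V(1)=1$, Lemma 2.2(a) gives $\hat g(n)=\hat g(0)\pm n$ for $0\le n\le D$, with a fixed sign. Consequently $|\int g\bar p\,|=1$ for every $p\in\Pi_D$, and (13) follows. ∎

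**Theorem 3.1** For every $D\ge1$ and all $\kappa_1,\kappa_2\in[2,\infty]$, with $\Phi$ as in (3),
$$\Phi/11\le\Lambda_D(\mathcal A(\kappa_1),\mathcal A(\kappa_2))\le72\,\Phi.$$
The rule giving the lower bound converges whenever $\sum\delta_k<\infty$. The upper bound holds even if convergence is required only for linear operators and constant histories.

**Proof.** *Lower bound.* Put $\tau=|1+D\Delta|$, so that
$$1\le\tau^2=1+D(D+1)|\Delta|^2\le1+2D^2|\Delta|^2.$$
If $\kappa_i\le5D$, use the pair in Lemma 2.1(d). Its weight is
$$W_i=1-\frac cD+\frac cD\cdot\frac{1+2D}{\tau^2}\ge\frac{1+2c}{\tau^2}=\frac{1+D/\kappa_i}{\tau^2}.$$
If $\kappa_i>5D$, use $(1,1)$, whose weight is $1$. In both cases $W_i\ge\frac56(1+D/\kappa_i)/\tau^2$.

Take
$$V=1,\qquad U=w^D\,\frac{1+2D\Delta}{1+D\Delta}.$$
Then
$$(1+D\Delta)(U-1)=\big[w^D(1+D\Delta)-1\big]-D\Delta(1-w^D).$$
By (7), $|U-1|\le2D^2|\Delta|^2/\tau$. Since $|U|\le2$, also $|U-1|\le3$. Use the first bound when $D|\Delta|\le1$ and the second otherwise. This gives
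$$|U-1|\le9D^2|\Delta|^2/\tau^2.$$
Thus (10) holds with $\ell=\Phi/11$ and $\rho=54/55$. Lemmas 3.2 and 3.1 give the lower bound.

*Upper bound.* Apply Lemma 3.4, whose proof uses only linear operators and constant histories. Let $m=\lceil D/3\rceil$ and
$$T=\Big(\frac{1-w^m}{m\Delta}\Big)^3,\qquad p=-\Delta T\in\Pi_D.$$
Put $\nu=m|\Delta|/2$, so that $|T|\le\min(1,\nu^{-3})$. The Poisson kernel at $t=(m-1)/(m+1)$ is
$$\mathcal P=\frac{4m}{4+(m^2-1)|\Delta|^2}\ge\frac m{1+\nu^2}.$$
Therefore $|T|\le2\mathcal P/m$ and $|\Delta T|\le4\mathcal P/m^2$.

The bound $|\arg S_i|\le\eta_i$ gives
$$|\Delta|W_i\le(|\Delta|+2\tan\eta_i)\operatorname{Re}S_i.$$
By Lemma 2.2(b), $\int\mathcal P\operatorname{Re}S_i=S_i(t)\le2$. Since $\tan\eta_i\le3/\kappa_i$,
$$\int|p|W_i\le\frac8{m^2}+\frac{8\tan\eta_i}m\le\frac{72}{D^2}\Big(1+\frac D{\kappa_i}\Big).$$
Now (13) and the Cauchy–Schwarz inequality give $\ell\le72\Phi$. ∎

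For three classes, the threshold is the value of one extremal problem in three different norms.

**Theorem 3.2** Let $\lambda_q=\min_{p\in\Pi_D}\|p\|_q$. For every $D\ge1$,
$$\Lambda_D(\mathcal C,\mathcal C)=\lambda_\infty=\frac2D,$$
$$\Lambda_D(\mathcal M,\mathcal C)=\lambda_2=\sqrt{\frac{12}{D(D+1)(D+2)}},$$
$$\Lambda_D(\mathcal M,\mathcal M)=\lambda_1.$$
For each $\ell$ below the threshold, some rule converges on the corresponding class whenever $\|A\|\le\ell\sqrt{rs}$ and $\sum\delta_k<\infty$.

**Proof.** *The values.* Bernstein's inequality states that $\|f'\|_\infty\le D\|f\|_\infty$ for trigonometric polynomials of degree at most $D$. Applied to $f(t)=e^{-iDt}p(e^{2it})$, it gives $\lambda_\infty\ge2/D$. Equality holds for $p=(w^D-1)/D$.

The coefficients of $p\in\Pi_D$ satisfy $\sum p_n=0$ and $\sum(n-D/2)p_n=1$. The Cauchy–Schwarz inequality and its equality case give
$$\lambda_2^{-2}=\sum_{n=0}^D(n-D/2)^2=D(D+1)(D+2)/12.$$

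*Existence of rules.* Let $\ell<\lambda_q$, and let $q'$ be the conjugate exponent. Consider the real polynomials of degree at most $D$ that vanish at $1$, with the norm $\|\cdot\|_q$. On this space, the functional $p\mapsto p'(1)$ has norm $1/\lambda_q$.

By the Hahn–Banach theorem, it is represented by some $g\in L^{q'}$ of that norm, or by a measure if $q=\infty$. After symmetrization, $g$ has real Fourier coefficients. Testing with $w^n-w^{n-1}$ gives
$$\hat g(n)-\hat g(n-1)=1\qquad(1\le n\le D).$$
Take a Fejér mean of high order and restore the coefficients with indices $0,\dots,D$. We obtain a trigonometric polynomial $g$ that satisfies the same equations and $\ell\|g\|_{q'}<1$.

Write $|\Delta|^2g=U-\bar V$, where $U$ is the part with positive frequencies. Then $U$ and $V$ are polynomials and $w^D$ divides $U$. By Lemma 2.2(a), $U(1)=V(1)=1$. Choose the weights as follows.

- For $q=1$, take $W_1=W_2=1$.
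- For $q=2$, take $W_1=1$ and $W_2=\ell^2|g|^2+1-\ell^2\|g\|_2^2$.
- For $q=\infty$, take $W_1=W_2$ to be an even trigonometric polynomial with mean $1$ that exceeds $\ell|g|$ everywhere.

In each case $\ell|g|<\sqrt{W_1W_2}$ on the whole circle. By compactness, (10) holds with some $\rho<1$.

Each chosen $W$ is the weight of the polynomial
$$S=\sum_{n\ge0}\big(\hat W(n)-\hat W(n+1)\big)w^n,$$
and $S(1)=1$. By the minimum principle, $\operatorname{Re}(\Delta S)>0$ on the closed disk except at $1$. Hence $S$ is a unit. When $W=1$, we have $S=1$. Lemma 2.1(a), (b) and Lemmas 3.2 and 3.1 now give the required rule.

*Upper bound for $(\mathcal M,\mathcal M)$.* In Lemma 3.4 we have $\eta_i=0$, so $S_i=W_i=1$. Then (13) gives $\ell\le\lambda_1$.

*Upper bound for $(\mathcal M,\mathcal C)$.* Put $R=PQ$. Apply Lemma 3.3 on $\mathbb C$ with $G=0$ and $F=\alpha$, where $\operatorname{Re}\alpha\ge0$. Here
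$$\det K=\Delta(\Delta+\alpha)+\ell^2R,\qquad\det K(1)=\ell^2.$$
The determinant cannot vanish on the circle for any such $\alpha$. Hence, for $w\ne1$,
$$|\Delta|^2+\ell^2f>0,\qquad f=2\operatorname{Re}\frac R\Delta=1+2\operatorname{Re}\frac{R-1}\Delta.$$
The first $D$ coefficients of the polynomial $(R-1)/\Delta$ equal $-1$. So $\hat f(n)=-1$ for $|n|<D$.

For $p=-\Delta T\in\Pi_D$, it follows that $\int f|T|^2=-T(1)^2=-1$. Integrating the displayed inequality against $|T|^2$ gives $\ell^2\le\|p\|_2^2$.

*Upper bound for $(\mathcal C,\mathcal C)$.* Apply Lemma 3.3 with $F=G=0$ and each coupling constant in $(0,\ell]$. It shows that $f=1+\ell^2R/\Delta^2$ omits $(-\infty,0]$ in the open disk. Thus $\phi=(\sqrt f-1)/(\sqrt f+1)$ maps the disk into itself. It vanishes to order at least $D$ at $0$, so Schwarz's lemma gives $|\phi(t)|\le t^D$ for $0<t<1$. Therefore
$$\frac{\ell^2|R(t)|}{(1-t)^2}=\frac{4|\phi(t)|}{|1-\phi(t)|^2}\le\frac{4t^D}{(1-t^D)^2}.$$
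Letting $t\uparrow1$ gives $\ell\le2/D$. ∎

For problem (1), two terms per variable already give the optimal order. The rule below predicts each variable $D/2$ steps beyond the present, in the spirit of [9, 11].

**Theorem 3.3** Apply Algorithm 1 to (1) with

$$\tilde x^k=x^{k-a}+\Big(a+\frac D2\Big)(x^{k-a}-x^{k-a-1}),\qquad\tilde y^k=y^{k-b}+\Big(b+\frac D2\Big)(y^{k-b}-y^{k-b-1}). \tag{15}$$

(a) If $\sqrt{rs}>\frac32D\|A\|$ and $\sum\delta_k<\infty$, the iterates converge to a saddle point from every history.

(b) Let $\sqrt{rs}\ge\frac32D\|A\|$. Suppose that the history is constant and lies in $\operatorname{dom}\theta_1\times\operatorname{dom}\theta_2$, and that both updates are of type 2 with precision $\varepsilon_k$. Put
$$(X^N,Y^N)=\frac{2\sum_{k=1}^Nz^k+Dz^N}{2N+D}.$$
Then, for every $(x,y)\in\operatorname{dom}\theta_1\times\operatorname{dom}\theta_2$,

$$L(X^N,y)-L(x,Y^N)\le\frac{r\|x-x^0\|^2+s\|y-y^0\|^2+D\,\Gamma_0+(2D+4)\sum_{k=1}^N\varepsilon_k}{2N+D}, \tag{16}$$

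where $\Gamma_k=L(x^k,y)-L(x,y^k)$. In particular, for $A\ne0$, $r=s=\frac32D\|A\|$ and summable $\varepsilon_k$, the bound is $O(D/N)$.

**Proof.** Put $c=D/2$ and $E=1+c\Delta$, and use the pair $(E,1/E)$ for both operators. Then
$$W_1=W_2=\frac{D+1}{|E|^2},\qquad U-\bar V=\frac{\bar EQ-E\bar P}{|E|^2}.$$
By (6),
$$\bar EQ=w^b\big(1+b\Delta+c(1+b+c)|\Delta|^2\big).$$
So (7) gives
$$|\bar EQ-1|\le\Big(\frac{b(b+1)}2+c(1+b+c)\Big)|\Delta|^2.$$
The same estimate holds for $|E\bar P-1|$ with $a$ in place of $b$. Adding the two gives
$$|\bar EQ-E\bar P|\le\tfrac32D(D+1)|\Delta|^2.$$
Thus (10) holds with $\rho=3D\ell/2$, and Lemma 3.1 proves (a).

For (b), put $\xi^k=x^k-x$ and $\zeta^k=y^k-y$. Define
$$f_1(x')=\theta_1(x')-\theta_1(x)-\langle A^Ty,x'-x\rangle,\qquad f_2(y')=\theta_2(y')-\theta_2(y)+\langle Ax,y'-y\rangle.$$
Then $\Gamma_k=f_1(x^k)+f_2(y^k)$. Definition 2.3 gives
$$-(\Delta\xi-A^TQ\zeta)^k\in\partial_{\varepsilon_k}f_1(x^k),\qquad-(\Delta\zeta+AP\xi)^k\in\partial_{\varepsilon_k}f_2(y^k).$$
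Test these inclusions at $(x,y)$ with weight $1$ and at $z^{k-1}$ with weight $c$. Summing over $k$ yields

$$\sum_{k=1}^N\Gamma_k+c(\Gamma_N-\Gamma_0)\le-\sum_{k=1}^NJ_k+2(1+c)\sum_{k=1}^N\varepsilon_k, \tag{17}$$

where
$$J_k=\big\langle(E\xi)^k,(\Delta\xi-A^TQ\zeta)^k\big\rangle+\big\langle(E\zeta)^k,(\Delta\zeta+AP\xi)^k\big\rangle.$$

To apply (11), extend the sequences backwards by $(\xi^k,\zeta^k)=\chi^k(\xi^0,\zeta^0)$ for $k\le0$. Here $\chi$ is zero up to $k=-D-1-n$, rises linearly to $1$ in $n$ steps, and then stays at $1$. This does not change $J_k$ for $k\ge1$. By (11), $\sum_{k\le N}J_k\ge0$. Moreover,
$$\sum_{k\le0}J_k=\Big(\frac12+\frac{1+2c}{2n}\Big)\big(\|\xi^0\|^2+\|\zeta^0\|^2\big)+\langle A\xi^0,\zeta^0\rangle\sum_{k\le0}(E\chi)^k\big((P-Q)\chi\big)^k.$$
Since $P(1)=Q(1)$ and $P'(1)=Q'(1)=-c$, the polynomial $P-Q$ is divisible by $\Delta^2$. The last sum is therefore $O(1/n)$. Letting $n\to\infty$ gives
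$$-\sum_{k=1}^NJ_k\le\tfrac12\big(\|\xi^0\|^2+\|\zeta^0\|^2\big).$$
Insert this in (17), apply Jensen's inequality, and undo the scaling to obtain (16). ∎

**Corollary 3.1** For every $D\ge1$,
$$\frac2{3D}\le\Lambda_D(\mathcal S,\mathcal S)\le\frac2D,$$
$$\frac1{16D^{3/2}}\le\Lambda_D(\mathcal M,\mathcal S)\le\frac{\sqrt{12}}{D^{3/2}},$$
$$\frac1{11D^2}\le\Lambda_D(\mathcal M,\mathcal M)\le\frac{72}{D^2}.$$

**Proof.** Combine Theorems 3.1–3.3 with $\mathcal C\subset\mathcal S\subset\mathcal A(2)$. ∎

A bound on the step size also limits the speed. If $F=\mu I$, the exact algorithm contracts the component of $x^k$ in $\ker A$ by the factor $r/(r+\mu)$ at each step, whatever the rule.

## 4. Numerical examples

This section evaluates the formulas above; it contains no simulations.

To compute $\lambda_1$, replace the coefficients $p_n$ by $(p_n-p_{D-n})/2$. This preserves $\Pi_D$ and does not increase the norm. It turns $e^{-iD\omega/2}p(e^{i\omega})$ into $i$ times a sine polynomial with derivative $1$ at zero. For $D=1$ and $D=2$, that polynomial is $2\sin(\omega/2)$ and $\sin\omega$. Hence $\lambda_1=4/\pi$ and $\lambda_1=2/\pi$, respectively.

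For $D=3$, it is $2\sin(\omega/2)-t\sin^3(\omega/2)$ with $t$ free, and its norm is
$$\frac2\pi\int_0^1|2-t(1-v^2)|\,dv.$$
This convex function of $t$ is smallest when the sign change occurs at the root $v=2\sin(\pi/18)$ of $v^3-3v+1$. Hence $\lambda_1=\frac4\pi\big(1-4\sin\frac\pi{18}\big)$.

Table 1. Thresholds for $\|A\|/\sqrt{rs}$, rounded to three decimals.

| Problem class | $D=1$ | $D=2$ | $D=3$ | Order in $D$ |
|---|---|---|---|---|
| Unconstrained bilinear, $(\mathcal C,\mathcal C)$ | 2.000 | 1.000 | 0.667 | $D^{-1}$ |
| Monotone with equality constraints, $(\mathcal M,\mathcal C)$ | 1.414 | 0.707 | 0.447 | $D^{-3/2}$ |
| Two monotone operators, $(\mathcal M,\mathcal M)$ | 1.273 | 0.637 | 0.389 | $D^{-2}$ |

The column $D=2$ is the information pattern of [1]. In all three classes, performing the two updates in parallel exactly halves the best step size.

For small $D$, the condition in Theorem 3.3 is conservative. For $D\ge24$, however, $2/(3D)>\lambda_2$. Rule (15) then solves every solvable problem (1) with step sizes at which every rule fails on some monotone inclusion with linear equality constraints.

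## 5. Conclusion

For stationary finite-memory extrapolation with a fixed delay, the best step size is determined, up to absolute constants, by the delay and the angle bounds of the two operators. It has order $1/D$ for convex-concave problems and loses a factor of order $\sqrt D$ for each operator that is only monotone. Summable errors change neither these orders nor the three exact thresholds. The constants in (3) are not optimized, and we locate the threshold for problem (1) only within a factor of three.

## References

[1] Fang C., Chen J. An Inexact Double Primal-Dual Algorithm for Saddle Point Problems.

[2] Chambolle A., Pock T. (2011) A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging. Journal of Mathematical Imaging and Vision, 40(1):120–145.

[3] Wang K., He H. (2020) A Double Extrapolation Primal-Dual Algorithm for Saddle Point Problems. Journal of Scientific Computing, 85(2).

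[4] Rasch J., Chambolle A. (2020) Inexact First-Order Primal-Dual Algorithms. Computational Optimization and Applications, 76:381–430.

[5] Malitsky Y., Tam M.K. (2020) A Forward-Backward Splitting Method for Monotone Inclusions Without Cocoercivity. SIAM Journal on Optimization, 30(2):1451–1472.

[6] Shehu Y. (2026) The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373.

[7] Banert S., Upadhyaya M., Giselsson P. (2023) The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.

[8] Upadhyaya M. (2026) The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423.

[9] Hsieh Y.-G., Iutzeler F., Malick J., Mertikopoulos P. (2020) Multi-Agent Online Optimization with Delays: Asynchronicity, Adaptivity, and Optimism. arXiv:2012.11579.

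[10] Fujimoto Y., Abe K., Ariu K. (2025) Learning from Delayed Feedback in Games via Extra Prediction. arXiv:2509.22426.

[11] Fujimoto Y., Abe K., Ariu K. (2026) Linear Convergence in Games with Delayed Feedback via Extra Prediction. arXiv:2602.17486.

[12] Minimax Round Complexity of Delayed First-Order Methods for Monotone Variational Inequalities. (2026) arXiv:2612.09460.

[13] Brézis H., Browder F.E. (1975) Nonlinear integral equations and systems of Hammerstein type. Advances in Mathematics, 18:115–147.

[14] Zames G., Falb P.L. (1968) Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control, 6(1):89–108.

[15] Nevanlinna O., Odeh F. (1981) Multiplier techniques for linear multistep methods. Numerical Functional Analysis and Optimization, 3(4):377–423.

[16] Lessard L., Recht B., Packard A. (2016) Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints. SIAM Journal on Optimization, 26(1):57–95.

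[17] Kharitenko A., Scherer C.W. (2022) On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

[18] Tannenbaum A. (1980) Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. International Journal of Control, 32(1):1–16.

[19] Duren P.L. (1970) Theory of $H^p$ Spaces. Academic Press, New York.
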